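# Context-Tree Estimators of Directed Information Can Be Polynomially Suboptimal on Markov Pairs

Claude

*Autonomous unpublished manuscript*

***Abstract*— Context tree weighting (CTW) estimates the directed information rate from X to Y with error $n^{-1/2}$, up to logarithmic factors, when both (X,Y) and Y are ergodic Markov chains. We show that this fails without the assumption on Y. To every finite-alphabet Markov pair with positive transition probabilities we attach an exponent $\gamma\in[0,1)$. If $\gamma>1/2$, the estimator of Zhao, Permuter, Kim and Weissman and its three later variants have bias $\Omega((\log n/n)^{1-\gamma})$ at every tree depth no smaller than the order of the pair. For a sufficiently large logarithmic depth, we determine their $L_1$ error up to a constant factor when $\gamma>1/2$, and bound it by $n^{-1/2+o(1)}$ otherwise. For almost every binary first-order pair, $\gamma$ is the zero of an explicit pressure function. It can be arbitrarily close to 1, even for 1-dependent pairs.**

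## I. Introduction

Directed information [1] measures the causal dependence of one process on another. Zhao et al. [2] proved that its rate can be estimated in $L_1$ for every finite-alphabet stationary ergodic pair. Their estimator averages the entropies of the predictions of two universal codes, and they implemented it with CTW [3]. Jiao et al. [4] added three variants. They proved an error bound $O(n^{-1/2}\log^{3/2}n)$ for the original estimator and $O(n^{-1/2}\log n)$ for one variant. Kontoyiannis and Skoularidou [5] obtained $O(n^{-1/2})$ for a plug-in estimator.

These rates assume that $\mathbf Y$ is Markov as well as $(\mathbf X,\mathbf Y)$. Usually $\mathbf Y$ is only hidden Markov. Schamberg and Coleman [6] showed how restrictive the assumption is and bounded the resulting bias at a fixed depth. Markov approximations of $\mathbf Y$ converge exponentially fast under mild conditions [4, Remark 2], so one might hope to recover the rate $n^{-1/2}$ by letting the depth grow. In this paper we show that, in general, no choice of depth does so.

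Consider a Markov pair with positive transition probabilities. We define a function $L(\eta)=\eta^{-\gamma+o(1)}$ that counts the contexts of $\mathbf Y$ worth splitting at accuracy $\eta$. With $\eta_n=(\log n)/n$, the results are as follows.

- The redundancy of CTW on $\mathbf Y$ is at least of order $L(\eta_n)\log n$ at every depth. A large enough logarithmic depth attains this order (Theorem 1).
- If $\gamma>1/2$, all four estimators have bias at least of order $\eta_nL(\eta_n)$ at every depth no smaller than the order of the pair. For every $\gamma$, a large enough logarithmic depth gives $L_1$ error $O(\eta_nL(\eta_n)+\sqrt{\eta_n})$ (Theorem 2).
- For nondegenerate binary first-order pairs, $L(\eta)$ is of order $\eta^{-\gamma}$, and $\gamma$ solves an explicit equation (Theorem 3). For the source and channel of [2, Section IV-A], the bias in estimating $\mathrm I(\mathbf X\to\mathbf Y)$ is $\Omega(n^{-0.433})$.

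For the estimator of [2], large redundancy does not by itself imply large bias, since the entropy of a poor prediction can be too high or too low. Schürmann [7] shows that this bias can be negative even for memoryless sources. The main step below is to show that the approximation error of the trees selected by CTW outweighs all the statistical terms.

The redundancy of CTW is known for tree sources [3], [8] and for renewal classes [9]. Codes designed for hidden Markov sources have logarithmic redundancy; see [10]. The inefficiency of finite-order approximations to such sources is studied in [11], and upper bounds for plug-in estimators under unbounded memory appear in [12]. Our threshold trees follow the adaptive partitions of Birman and Solomjak [13], and our pressure equation is analogous to the one for quantization dimension [14]. The comparison of prior masses in Lemma 3 is a standard Bayesian argument [15].

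Notation: Logarithms are natural, $h$ is the entropy of a probability vector, $\mathrm{KL}$ is relative entropy, and $\|\cdot\|$ is the $l_1$ norm. The positive constants $c,C$ may change from line to line. They depend on the source, but never on $n$ or the tree depth. The same holds for $O(\cdot)$, for $\asymp$ (equality up to constant factors), and for the meaning of "large $n$".

## II. Preliminaries

### A. Markov pairs

A *positive Markov pair* is a stationary finite-alphabet Markov chain $Z_t=(X_t,Y_t)$ of some order $D_0\ge1$, all of whose transition probabilities are positive. We fix one, with $m=|\mathcal Y|\ge2$. Let $\mathcal F_t=\sigma(Z_i:i\le t)$, let $P_t$ be the law of $Z_{t+1}$ given $\mathcal F_t$, and let $U_t=Y_{-\infty}^t$.

Words over $\mathcal Y$ are written in time order, and the children of a word $s$ are the words $as$, $a\in\mathcal Y$. We write $u\in s$ if the past $u$ ends with $s$. Let $\pi$ be the law of $U_0$, and put $\pi(s)=\mathsf P(U_0\in s)$ and $\theta_s(b)=\pi(sb)/\pi(s)$. Let $g(u)$ be the limit of $\theta_s$ along the suffixes of $u$, and put $g_t=g(U_t)$. If $f$ maps a joint law to its conditional entropy $H(Y|X)$, then
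$$\mathrm I:=\mathrm I(\mathbf X\to\mathbf Y)=\mathrm H-\mathsf Ef(P_0),\qquad \mathrm H:=\mathrm H(\mathbf Y)=\mathsf Eh(g_0).$$

We use three standard properties, valid for some $\kappa,\rho\in(0,1)$.

- **(P1)** $\mathsf P(Y_1^{|s|}=s\mid\mathcal F_0)\asymp\pi(s)$. The entries of $P_t$, $g(u)$ and $\theta_s$, and the ratios $\pi(as)/\pi(s)$, lie in $[\kappa,1-\kappa]$.
- **(P2)** $|\mathsf P(B|\mathcal F_0)-\mathsf P(B)|\le C\rho^j\,\mathsf P(B)$ for $j\ge0$ and $B\in\sigma(Z_i:i>j)$.
- **(P3)** $\delta(s):=\sup_{u,u'\in s}\|g(u)-g(u')\|\le C\rho^{|s|}$.

The first holds because the past affects only the next $D_0$ transition factors. The second is geometric ergodicity. The third is filter forgetting [16]: given a block of $\mathbf Y$, the corresponding block of $\mathbf X$ is an inhomogeneous Markov chain with transition probabilities bounded below, so two copies couple geometrically fast.

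### B. Context tree weighting and the estimators

We identify a complete context tree $T$ with its set of leaves, and write $T(u)$ for the leaf containing $u$. CTW of depth $D$ is the Bayes mixture $Q$ for the following prior $\Pi$ [3], [8]. Each node of depth less than $D$ is split independently with probability $1/2$. Each leaf $v$ receives an independent Dirichlet$(\frac12,\dots,\frac12)$ distribution $\vartheta_v$ for the next symbol. The $D$ symbols before time 1 serve as the initial context. The depth may depend on $n$ in any way.

After $t\le n$ observations, let $N_v(b)$ be the number of times $b$ has followed $v$, and put
$$N_v=\sum_bN_v(b),\qquad \hat\theta_v(b)=\frac{N_v(b)+1/2}{N_v+m/2}.$$
The marginal likelihood of a tree is the product of the Krichevsky–Trofimov probabilities $P_e^v$ of its leaves. For large $n$,
$$n^{-m}\le \frac{P_e^v}{\max_\vartheta\prod_b\vartheta(b)^{N_v(b)}}\le1.\tag{1}$$
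The prediction $Q_t$ of $Y_{t+1}$ is the posterior average of $\hat\theta_{T(U_t)}$, so its entries are at least $1/(2n+m)$. The redundancy is
$$R_n=\mathsf E[-\log Q(Y^n)]-n\mathrm H=\sum_{t=0}^{n-1}\mathsf E\,\mathrm{KL}(g_t\|Q_t).$$
The one-leaf tree shows that $R_n\le Cn$.

Let $Q^Z_t$ be the prediction of $Z_{t+1}$ by CTW of the same depth on $\mathcal X\times\mathcal Y$. In the numbering of [4], and with sums over $0\le t<n$, the estimators are
$$\hat I_1=\frac1n\sum_t\log\frac{Q_t^Z(Y_{t+1}|X_{t+1})}{Q_t(Y_{t+1})},\qquad \hat I_2=\frac1n\sum_t\big[h(Q_t)-f(Q^Z_t)\big],$$
$$\hat I_3=\frac1n\sum_t\mathrm{KL}\big(Q^Z_t(\cdot|X_{t+1})\,\|\,Q_t\big),\qquad \hat I_4=\frac1n\sum_t\sum_{x,y}Q^Z_t(x,y)\log\frac{Q^Z_t(y|x)}{Q_t(y)}.$$
The estimator of [2] is $\hat I_2$.

### C. The context exponent

**Definition 1** *The weight of a word is $w(s)=\pi(s)\delta(s)^2$. Put*
$$L(\eta)=1+\#\{s:w(s)>\eta\},\qquad \eta_n=\frac{\log n}{n},\qquad L_n=L(\eta_n).$$

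**Lemma 1** *There is an integer $r\ge1$ such that, for all $s$,*
$$\delta(s)\le C\max_{|v|=r}\|\theta_{vs}-\theta_s\|.\tag{2}$$
*Moreover, $L(\eta/2)\le CL(\eta)$, the limit*
$$\gamma=\lim_{\eta\to0}\frac{\log L(\eta)}{\log(1/\eta)}$$
*exists and lies in $[0,1)$, and $L(\eta)\ge c\eta^{-\gamma}$ for $\eta\le1$.*

*Proof:* Let $p_s(u)$ be the probability that $s$ follows the past $u$. These continuous functions are linear in the conditional law of the last $D_0$ symbols of $\mathbf Z$. They therefore span a finite-dimensional space $\mathcal W$, as in [17].

Since $p_s=\sum_bp_{sb}$, the functions $p_z$ with $|z|=r$ span $\mathcal W$ for large $r$. The subspaces $\{F\in\mathcal W:\mathsf E[F|v]=0\text{ for all }|v|=r\}$ decrease with $r$ and have trivial intersection, so they are trivial for large $r$. Fix such an $r$. Equivalence of norms gives, for $F\in\mathcal W$,
$$\sup|F|\le C\max_{|v|=r}|\mathsf E[F|v]|.\tag{3}$$
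We can also expand $F$ in the $p_z$, $|z|=r$, with coefficients $O(\sup|F|)$. Each $p_z$ is a product of $r$ entries of $g$. Hence, for any word $v$ and $u,u'\in v$,
$$|F(u)-F(u')|\le C\sup|F|\,\max_{|z|<r}\delta(vz).\tag{4}$$

Take $F=p_{sb}-\theta_s(b)p_s$. Then
$$g(us)(b)-\theta_s(b)=\frac{F(u)}{p_s(u)},\qquad \theta_{vs}(b)-\theta_s(b)=\frac{\mathsf E[F|v]}{\mathsf E[p_s|v]}.$$
Since $p_s\asymp\pi(s)$, (3) gives (2). Also $\sup|F|\le C\pi(s)\delta(s)$. Applying (4) to $F$ and to $p_s$ gives $\delta(vs)\le C\delta(s)\max_{|z|<r}\delta(vz)$. By (P1),
$$w(vs)\le Cw(s)\max_{|z|<r}w(vz).\tag{5}$$

Next, $w(as)\le(1-\kappa)w(s)$. A word of weight above $\eta/2$ is thus within a bounded number of levels below the root or below a word of weight above $\eta$. This proves $L(\eta/2)\le CL(\eta)$.

The words of weight above $\eta$ are the internal nodes of a tree with at most $mL(\eta)$ leaves. Every other word is $vs$ for a leaf $s$. If $w(vs)>\eta\eta'$, then (5) leaves at most $rL(\eta'/C)$ choices for $v$. Therefore $L(\eta\eta')\le CL(\eta)L(\eta')$. Fekete's lemma, applied to the monotone subadditive function $x\mapsto\log(CL(e^{-x}))$, gives the limit and the lower bound.

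Finally, Hölder's inequality and (P3) give $\sum_{|s|=j}w(s)^q\le m^{j(1-q)}(C\rho^{2j})^q$ for $0<q<1$. This is summable for $q$ near 1, so $\gamma<1$. ∎

## III. Convergence Rates

### A. The trees selected by CTW

We first bound word counts, with constants that do not depend on the length of the word.

**Lemma 2** *Let $v$ be nonempty and $N(v)=\#\{1\le i\le t:U_i\in v\}$. For $1\le x\le ct\pi(v)$,*
$$\mathsf P\Big(|N(v)-t\pi(v)|>C\sqrt{xt\pi(v)}\Big)\le2e^{-x}+2|v|e^{-ct\pi(v)}.$$

*Proof:* We use Gordin's martingale decomposition [18]. Let $v_{[j]}$ be the prefix of $v$ of length $j$, and put $q_j=\pi(v)/\pi(v_{[j]})\le(1-\kappa)^{|v|-j}$. Define
$$F_i=|v|\pi(v)+\sum_{l\ge0}\big[\mathsf P(U_{i+l}\in v|\mathcal F_i)-\pi(v)\big].$$
Using (P1) for $l<|v|$ and (P2) for $l\ge|v|$,
$$|F_i|\le C\sum_{j=0}^{|v|}q_j\mathbf 1\{U_i\in v_{[j]}\}\le C.$$
The bounded martingale differences $F_{i+1}-\mathsf E[F_{i+1}|\mathcal F_i]$, $1\le i\le t$, sum to $N(v)-t\pi(v)+O(1)$.

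For $j\ge1$, $U_{i+1}\in v_{[j]}$ implies $U_i\in v_{[j-1]}$. Since $\sum_jq_j^{1/2}\le C$, the Cauchy–Schwarz inequality gives
$$F_{i+1}^2\le C\sum_{j<|v|}q_j^{3/2}\mathbf 1\{U_i\in v_{[j]}\}.$$
The predictable variation $V$ is therefore at most $Ct\pi(v)$ on the event that every proper prefix $v'$ satisfies $N(v')\le2t\pi(v')$.

For a martingale $M$ with increments bounded by $C$, Freedman's inequality [19] states that $\mathsf P(|M|\ge y,\,V\le y')\le2\exp(-y^2/(2y'+2Cy))$. So the probability that the deviation in the lemma occurs together with this event is at most $2e^{-x}$. If the event fails, apply the same bound to the shortest offending prefix $v'$, with $x=ct\pi(v')$ and $c$ small. A union bound over prefixes gives the second term. ∎

From now on $n$ is large and $\sqrt n\le t\le n$. For $|s|\le D$, let $\delta_D(s)$ be the diameter of the set of vectors $\theta_{vs}$ with $|vs|=D$. For $|s|>D$, let $\delta_D(s)=0$. Put $w_D=\pi\delta_D^2\le w$. By (2),
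$$w(s)\le Cw_D(s)\quad\text{if }|s|\le D-r.\tag{6}$$

Let $S_t$ be the tree whose internal nodes are the words with
$$t\,w_D(s)>A\log n,$$
where the constant $A\ge1$ is chosen in Lemma 3. We call its leaves *cells*. These trees grow with $t$, and
$$|S_t|\le mL((\log n)/t)\le mL_n\le Cn.$$

By (P1) and (P3), $w(s)\le C\pi(s)^{1+c}$. Hence there is $\beta\in(0,1/4)$, independent of $A$, such that $t\pi(s)\ge n^{2\beta}$ whenever $s$ is the root, or $s$ or its parent has weight above $1/t$. This covers all nodes of $S_t$.

Call $v$ *heavy* if $t\pi(v)\ge n^\beta$. Heavy words have length $O(\log n)$, and there are at most $n$ of them. Every word at most $J=\lceil\sqrt{\log n}\rceil$ levels below a node of $S_t$ is heavy. Fix $K\ge1$ such that, with $\ell=\lceil K\log n\rceil$, heavy words have length at most $\ell/2$ and $\rho^{\ell/2}\le n^{-3}$.

For heavy $v$, put
$$\chi_v=\max_b\frac{|N_v(b)-t\pi(vb)|}{\sqrt{t\pi(v)}}.$$
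Lemma 2 gives $\mathsf E\chi_v^2\le C$. It also shows that the event $\mathcal E_t$ that $\chi_v\le C\sqrt{\log n}$ for all heavy $v$ has probability at least $1-n^{-4}$. On $\mathcal E_t$, for heavy $v$,
$$\Big|\frac{N_v}t-\pi(v)\Big|\le C(1+\chi_v)\sqrt{\frac{\pi(v)}t},\qquad \|\hat\theta_v-\theta_v\|\le\frac{C(1+\chi_v)}{\sqrt{t\pi(v)}}.\tag{7}$$
The second bound also holds for $\bar\theta_v=N_v(\cdot)/N_v$. Both bounds persist if up to $\ell$ observations are removed, because $\ell\le\sqrt{t\pi(v)}$.

Call a pair $(T,\vartheta)$ *accurate* if $\|\vartheta_v-\theta_v\|\le n^{-\beta/4}$ at every heavy leaf. Given an integer $k$, call a tree of depth at most $D$ *admissible* if each of its leaves lies between 0 and $k$ levels below a cell.

**Lemma 3** *There are constants $A$ and $k$, and an event $\mathcal G_t\subset\mathcal E_t$ of probability at least $1-n^{-3}$, on which the posterior after $t$ observations gives mass at least $1-n^{-3}$ to accurate pairs with admissible trees.*

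*Proof:* We work on $\mathcal E_t$.

*Accuracy.* Given $T$, the posterior at a heavy leaf $v$ is Dirichlet, with mean $\hat\theta_v$ and parameter sum at least $n^\beta/2$. A Beta variable with parameter sum $N$ deviates from its mean by more than $x$ with probability at most $2e^{-2Nx^2}$ [20]. By (7) and a union bound, inaccurate pairs have posterior mass at most $n^{-5}$.

*No leaf above a cell.* Let $s$ be an internal node of $S_t$, and let $j=\min(r,D-|s|)$. Some descendant $v^*$, $j$ levels below $s$, has $\|\theta_{v^*}-\theta_s\|\ge c\,\delta_D(s)$. This follows from (2) if $j=r$, and from the definition of $\delta_D$ otherwise. By (7),
$$\sqrt{N_{v^*}}\,\|\bar\theta_{v^*}-\bar\theta_s\|\ge(c\sqrt A-C)\sqrt{\log n},$$
with $c$ and $C$ independent of $A$.

In a tree that has $s$ as a leaf, replace $s$ by its $m^j$ descendants $v$ at that level. This map on trees is injective and multiplies the prior weight by at least a constant. By (1), it increases the log marginal likelihood by at least
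$$\sum_vN_v\,\mathrm{KL}(\bar\theta_v\|\bar\theta_s)-m^{r+1}\log n.$$
By Pinsker's inequality, we can fix $A$ so that $s$ is a leaf with posterior probability at most $n^{-6}$.

*No leaf far below a cell.* Let $s$ be a cell and take $k\ge r$. If $|s|>D-r$, there is nothing to prove. Otherwise (6) gives $tw(s)\le C\log n$.

Condition on $s$ being a node of $T$. The posterior of the subtree at $s$ and its parameters is then their prior $\Pi_s$, reweighted by
$$\Lambda(T,\vartheta)=\prod_{0\le i<t:\ U_i\in s}\frac{\vartheta_{T(U_i)}(Y_{i+1})}{g_i(Y_{i+1})}.\tag{8}$$
For each fixed $(T,\vartheta)$ we have $\mathsf E\Lambda=1$.

If $U_i\in s$, then $\sum_bg_i(b)^2/\theta_s(b)\le e^{\delta(s)^2/\kappa}$. Therefore
$$e^{-N_s\delta(s)^2/\kappa}\prod_{0\le i<t:\ U_i\in s}\frac{g_i(Y_{i+1})}{\theta_s(Y_{i+1})}$$
has expectation at most 1. On $\mathcal E_t$ we have $N_s\delta(s)^2\le C\log n$. Keep only the one-leaf subtree, and use (1) and Markov's inequality. Outside an event of probability $n^{-6}$, this gives
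$$\int\Lambda\,d\Pi_s\ge n^{-B}\tag{9}$$
for a constant $B$ that does not depend on $k$.

Let $\mathcal A$ be the set of accurate pairs whose subtree extends more than $k$ levels below $s$. Such a subtree has $k$ disjoint branches leaving a longest path, rooted at levels $1,\dots,k$. There are two cases.

- Each branch has a leaf within $J$ levels of $s$. Then there are at least $k$ heavy leaves. Given the tree, each is accurate with prior probability at most $Cn^{-\beta/4}$, independently.
- Some branch splits all of its nodes down to and including level $J$. It then splits at least $2^{J-k}$ nodes.

Thus
$$\Pi_s(\mathcal A)\le(Cn^{-\beta/4})^k+m^{k+1}2^{-2^{J-k}}\le n^{-B-12}$$
for a large constant $k$. By Markov's inequality, $\int_{\mathcal A}\Lambda\,d\Pi_s\le n^{-B-6}$ outside an event of probability $n^{-6}$. With (9), the posterior mass of $\mathcal A$ is at most $n^{-6}$.

A union bound over the $O(n)$ nodes of $S_t$ finishes the proof. ∎

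### B. Redundancy

Call the depth $D$ *sufficient* if $D\ge K\log n$, or if $\mathbf Y$ is Markov of order at most $D$. At a sufficient depth, $w(s)\le Cw_D(s)$ for every cell. This follows from (6) in the first case, and $w=w_D$ in the second. Define the approximation error of a tree by
$$\Delta(T)=\int\mathrm{KL}\big(g(u)\,\|\,\theta_{T(u)}\big)\,d\pi(u)\le C\sum_{s\in T}w(s).\tag{10}$$

**Theorem 1** *For a positive Markov pair and all large $n$, $R_n\ge cL_n\log n$ at every depth. At every sufficient depth, $R_n\le CL_n\log n$.*

*Proof:* Keep only the tree $S_n$ in the mixture. By (1), $R_n\le C|S_n|\log n+n\Delta(S_n)$. At a sufficient depth each cell has $nw(s)\le C\log n$, which gives the upper bound.

For the lower bound, first let $D\ge\ell$. By (6), every word of weight above $CA\eta_n$ is internal in $S_n$. Lemma 1 then gives $|S_n|\ge cL_n$.

Define $\Lambda$ as in (8), with the product over all $0\le i<n$, so that $R_n=-\mathsf E\log\int\Lambda\,d\Pi$. Let $\mathcal A$ be the set of accurate pairs with admissible trees. An admissible tree has at least $|S_n|$ leaves, all heavy. Lemma 3 gives
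$$\mathsf E\Big[\mathbf 1_{\mathcal G_n}\int\Lambda\,d\Pi\Big]\le2\Pi(\mathcal A)\le2(Cn^{-\beta/4})^{|S_n|}.$$
Apply Jensen's inequality conditionally on $\mathcal G_n$, and use $\log\Lambda\le Cn$ on its complement. This yields $R_n\ge c|S_n|\log n-C$, as required.

Now let $D<\ell$, and compare with the mixture $Q'$ of depth $\ell$. The prior weight of a tree $T$ at depth $D$ is at most $2^{|T|}$ times its weight at depth $\ell$. Admissible trees have at most $CL_n$ leaves, so $Q(Y^n)\le e^{CL_n}Q'(Y^n)$ on $\mathcal G_n$. On the complement, $\log(Q/Q')\le n\log(2n+m)$. Hence $R_n\ge cL_n\log n-CL_n$. ∎

### C. Estimation of $\mathrm H(\mathbf Y)$

We now study $\hat H=\frac1n\sum_{t=0}^{n-1}h(Q_t)$. In this subsection, sums over $t$ without limits run over $\sqrt n\le t<n$. Errors will be measured by
$$\omega_t=\sqrt{\frac{\log n}t}+\frac1t\sum_{s\in S_t}\Big(1+\sqrt{t\,w_D(s)}\Big),\qquad \Omega_n=\sum_t\omega_t.$$
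Only the $O(L_n)$ nodes of $S_n$ are ever cells, and $s$ is a cell only while $tw_D(s)\le A\log n$. Summing over $t$ for each word separately gives
$$\sum_t\sum_{s\in S_t}w_D(s)\le CL_n\log n,\tag{11}$$
$$\Omega_n\le C\Big(\sqrt{n\log n}+L_n\sqrt{\log n}+\sum_t\frac{|S_t|}t\Big).\tag{12}$$

The current context is correlated with the counts, so we introduce a delayed predictor. Let $\lambda$ be the posterior on trees after $t-\ell$ observations, conditioned on admissibility for $S_t$. Put
$$\tilde Q_t(u)=\sum_T\lambda(T)\,\hat\theta_{T(u)},$$
with $\hat\theta$ also computed from the first $t-\ell$ observations. The function $\tilde Q_t$ is $\mathcal F_{t-\ell}$-measurable and reads at most the last $\ell/2$ symbols of $u$.

**Lemma 4** *We have $\mathsf E\|Q_t-\tilde Q_t(U_t)\|\le C\omega_t$. On $\mathcal G_t$, both vectors have all entries at least $\kappa/2$.*

*Proof:* Work on $\mathcal G_t$, and feed the last $\ell$ observations to the conditioned mixture one at a time. By Lemma 3, the final prediction is within $2n^{-3}$ of $Q_t$. Under the conditioning, the subtrees at different cells are independent. An observation therefore changes the prediction only on the cell containing its context.

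For a cell $s$, put $\sigma_s^2=(\log n)/(t\pi(s))=o(1)$. Then $\delta_D(s)\le\sqrt A\,\sigma_s$. By (7), all estimates $\hat\theta_v$ used in $s$ stay within $C\sigma_s$ of $\theta_s$ during these steps. This proves the second assertion.

An observation with context in $s$ multiplies each normalized subtree weight by $1+O(\sigma_s)$, and moves each $\hat\theta_v$ by $O(\sigma_s^2)$. The weights sum to one before and after the update, so the prediction on $s$ moves by $O(\sigma_s^2)$. Consequently
$$\mathsf E\|Q_t-\tilde Q_t(U_t)\|\le\frac C{n^3}+\frac{C\log n}t\sum_{s\in S_t}\sum_{j=1}^\ell\mathsf P(U_t\in s\mid U_{t-j}\in s).\tag{13}$$

Each conditional probability is at most $(1-\kappa)^{\min(j,|s|)}$. It vanishes if $j<|s|$ and $j$ is not a period of $s$. Let $j_0$ be the least integer with $(1-\kappa)^{j_0}\le\ell^{-2}$. At most $\ell m^{j_0+1}=(\log n)^{O(1)}$ cells have length or a period at most $j_0$. For every other cell the inner sum is at most $1/\ell$. Thus (13) is at most $C(|S_t|+(\log n)^{C})/t\le C\omega_t$. ∎

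We will also use an elementary bound. Suppose that $\zeta_i$ is $\mathcal F_i$-measurable, $|\zeta_i|\le C$, and $|\mathsf E[\zeta_i|\mathcal F_{i-\ell}]|\le C/n$. Expanding the square shows that a sum of at most $t\le n$ such terms satisfies
$$\mathsf E\Big|\sum_i\zeta_i\Big|\le C\sqrt{t\log n}.\tag{14}$$

Put $G_t=\int h(\tilde Q_t)\,d\pi$ and $\bar\Delta_t=\sum_T\lambda(T)\Delta(T)$.

**Lemma 5** *There are random variables $\Xi_t\ge0$ with $\mathsf E\,\Xi_t\le C\omega_t$ such that*
$$\bar\Delta_t-\Xi_t\le G_t-\mathrm H\le\Delta(S_t)+\Xi_t.\tag{15}$$
*Moreover,*
$$\mathsf E\,\mathrm{KL}(g_t\|Q_t)\le C(\mathsf E\bar\Delta_t+\omega_t).\tag{16}$$

*Proof:* Since $G_t$ and $\bar\Delta_t$ are bounded, we may add $C\mathbf 1_{\mathcal G_t^c}$ to $\Xi_t$ and work on $\mathcal G_t$. Here $N_v$ and $\hat\theta_v$ refer to the first $t-\ell$ observations.

For a cell $s$, let $\bar\chi_s=1+\max_v\chi_v$, where $v$ ranges over the words between 0 and $k$ levels below $s$. Put
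$$\xi_s=\frac{\bar\chi_s^2+\bar\chi_s\sqrt{t\,w_D(s)}}t.$$
The maximum has boundedly many terms, so $\mathsf E\sum_s\xi_s\le C\omega_t$.

Let $T$ be admissible, and let $v$ range over its leaves at or below $s$. Then
$$\sum_v\pi(v)(\hat\theta_v-\theta_s)=\frac{N_s(\cdot)-N_s\theta_s}t+O(\xi_s),\tag{17}$$
$$\sum_v\pi(v)\,\mathrm{KL}(\hat\theta_v\|\theta_s)=\sum_v\pi(v)\,\mathrm{KL}(\theta_v\|\theta_s)+O(\xi_s).\tag{18}$$
For (17), replace $\pi(v)$ by $N_v/t$, using (7) and $\|\theta_v-\theta_s\|\le\delta_D(s)$. Then use $N_v\hat\theta_v=N_v(\cdot)+O(1)$. For (18), use the same two bounds and the fact that the gradient of $\mathrm{KL}(\cdot\|\theta_s)$ along the simplex is $O(\|q-\theta_s\|)$ at any $q$ with entries at least $\kappa/2$.

The main term in (17) does not depend on $T$. We may therefore average (17) with the data-dependent weights $\lambda$. On each cell $s$, apply the identity
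$$h(q)=h(\theta_s)-\langle\log\theta_s,\,q-\theta_s\rangle-\mathrm{KL}(q\|\theta_s)$$
to $q=\tilde Q_t(u)$ and to $q=g(u)$. Integrating and using (17),
$$G_t-\mathrm H=\frac1t\sum_{i=1}^{t-\ell}\zeta_i+O\Big(\sum_s\xi_s\Big)+\Big[\Delta(S_t)-\sum_s\int_s\mathrm{KL}(\tilde Q_t\|\theta_s)\,d\pi\Big],$$
where $\zeta_i=-\log\theta_s(Y_i)-h(\theta_s)$ with $s=S_t(U_{i-1})$. Each $\zeta_i$ has mean zero and reads at most $\ell/2+1$ symbols. By (P2) and (14), the first term has $L_1$ norm at most $C\omega_t$.

The bracket is at most $\Delta(S_t)$. In the other direction,
$$\begin{aligned}
\Delta(S_t)-\sum_s\int_s\mathrm{KL}(\tilde Q_t\|\theta_s)\,d\pi
&\overset{(a)}\ge\Delta(S_t)-\sum_T\lambda(T)\sum_{s,v}\pi(v)\,\mathrm{KL}(\hat\theta_v\|\theta_s)\\
&\overset{(b)}\ge\Delta(S_t)-\sum_T\lambda(T)\sum_{s,v}\pi(v)\,\mathrm{KL}(\theta_v\|\theta_s)-C\sum_s\xi_s\\
&\overset{(c)}=\bar\Delta_t-C\sum_s\xi_s,
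\end{aligned}$$
where

- (a) is convexity of relative entropy,
- (b) is (18),
- (c) holds because $\theta_v$ is the mean of $g$ on $v$.

This proves (15).

For (16), convexity, Pinsker's inequality and (7) give, on $\mathcal G_t$,
$$\int\|g-\tilde Q_t\|^2d\pi\le4\bar\Delta_t+C\sum_s\xi_s.$$
By (P2) and (P3), the expectation of the left side is within $C/n$ of $\mathsf E\|g_t-\tilde Q_t(U_t)\|^2$. Lemma 4 then gives $\mathsf E\|g_t-Q_t\|^2\le C(\mathsf E\bar\Delta_t+\omega_t)$. Finally, $\mathrm{KL}(g_t\|Q_t)$ is at most $C\|g_t-Q_t\|^2$ on $\mathcal G_t$, and at most $\log(2n+m)$ always. ∎

**Corollary 1** *If $\gamma>1/2$, then $\mathsf E\hat H-\mathrm H\ge c\eta_nL_n$ at every depth. For any $\gamma$ and any sufficient depth, $\mathsf E|\hat H-\mathrm H|\le C(\eta_nL_n+\sqrt{\eta_n})$.*

*Proof:* The times $t<\sqrt n$ contribute $O(\sqrt n)$ to $n(\hat H-\mathrm H)$. At the other times, Lemma 4 lets us replace $h(Q_t)$ by $h(\tilde Q_t(U_t))$ at an $L_1$ cost of $C\omega_t$. By (P2), the variables $h(\tilde Q_t(U_t))-G_t$ satisfy the conditions of (14). Hence
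$$\mathsf E\Big|n(\hat H-\mathrm H)-\sum_t(G_t-\mathrm H)\Big|\le C\Omega_n.\tag{19}$$
The upper bound follows from (10)–(12), (15) and $\sum_t|S_t|/t\le CL_n\log n$.

For the lower bound, sum (16) and use $R_{\lceil\sqrt n\rceil}\le C\sqrt n$. With (15) and (19), this gives
$$n(\mathsf E\hat H-\mathrm H)\ge cR_n-C\Omega_n.$$
By Theorem 1, it remains to show that $\Omega_n=o(L_n\log n)$, uniformly in $D$.

Since $L_n=n^{\gamma+o(1)}$ and $\gamma>1/2$, this is clear for the first two terms of (12). For the third, fix $\alpha\in(0,1/2)$. The times $t\le n^{1-\alpha}$ contribute at most $n^{\gamma(1-\alpha)+o(1)}=o(L_n)$. The remaining times contribute at most $mL_n(1+\alpha\log n)$. Now let $\alpha\to0$. ∎

### D. Estimation of $\mathrm I(\mathbf X\to\mathbf Y)$

**Theorem 2** *Let $(\mathbf X,\mathbf Y)$ be a positive Markov pair of order $D_0$, and let $j\in\{1,2,3,4\}$. The following hold for all large $n$ and all depths $D\ge D_0$.*

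*(i) If $\gamma>1/2$, then*
$$\mathsf E\hat I_j-\mathrm I\ \ge\ c\,\eta_nL_n\ \ge\ c'\Big(\frac{\log n}n\Big)^{1-\gamma}.$$

*(ii) If $D\ge K\log n$, or if $\mathbf Y$ is Markov of order at most $D$, then*
$$\mathsf E|\hat I_j-\mathrm I|\le C\big(\eta_nL_n+\sqrt{\eta_n}\big).$$

*In particular, if $\gamma>1/2$ and $D\ge K\log n$, then $\mathsf E|\hat I_j-\mathrm I|\asymp\eta_nL_n=n^{-(1-\gamma)+o(1)}$.*

*Proof:* In the mixture for $\mathbf Z$, keep only the full tree of depth $D_0$. This gives
$$\sum_{t=0}^{n-1}\mathsf E\,\mathrm{KL}(P_t\|Q^Z_t)\le C\log n.\tag{20}$$
The vector $P_t$ takes finitely many values, all strictly positive. So $|f(q)-f(P_t)|\le C\|q-P_t\|$ for every $q$. By Pinsker's inequality, (20) and (14),
$$\mathsf E\Big|\frac1n\sum_{t=0}^{n-1}f(Q^Z_t)-\mathsf Ef(P_0)\Big|\le C\sqrt{\eta_n}.$$
Corollary 1 and Lemma 1 now prove the theorem for $j=2$.

For $j=1,3,4$, sums over $t$ run from $0$ to $n-1$. Write $n\hat I_j=\sum_t\langle\nu_t,\ \iota_t+\phi_t-\psi_t\rangle$, where
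$$\iota_t(x,y)=\log\frac{P_t(y|x)}{g_t(y)},\qquad \phi_t(x,y)=\log\frac{g_t(y)}{Q_t(y)},\qquad \psi_t(x,y)=\log\frac{P_t(y|x)}{Q^Z_t(y|x)}.$$
The measure $\nu_t$ is the point mass at $Z_{t+1}$ for $j=1$, $\mathbf 1\{x=X_{t+1}\}Q^Z_t(y|x)$ for $j=3$, and $Q^Z_t$ for $j=4$. Let $\nu^*_t$ be the same measure with $P_t$ in place of $Q^Z_t$. Then $\mathsf E[\nu^*_t|\mathcal F_t]=P_t$. The chain rule and Pinsker's inequality give $\|\nu_t-\nu_t^*\|^2\le C\,\mathrm{KL}(P_t\|Q^Z_t)$.

For probability vectors $p,q$ with the entries of $p$ at least $\kappa$, the inequality $e^{-z}-1+z\ge z^2/(2+|z|)$ implies
$$\|\log(p/q)\|_\infty\le C\Big(\sqrt{\mathrm{KL}(p\|q)}+\mathrm{KL}(p\|q)\Big).$$
Together with (20) and $\mathrm{KL}(g_t\|Q_t)\le C\log n$, this yields
$$\sum_t\mathsf E\|\psi_t\|_\infty\le C\sqrt{n\log n},\qquad \sum_t\mathsf E\|\phi_t\|_\infty^2\le CR_n\log n.$$

We now simplify $n\hat I_j$ in four steps, recording the cost of each in $L_1$.

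- Deleting $\psi_t$ costs $C\sqrt{n\log n}$.
- Replacing $\nu_t$ by $\nu_t^*$ costs $C(\sqrt{n\log n}+\sqrt{R_n}\log n)$, by the Cauchy–Schwarz inequality.
- Replacing $\nu^*_t$ by the point mass at $Z_{t+1}$ changes the sum by a martingale with second moment at most $C(n+R_n\log n)$. This costs $C\sqrt{n\log n}$.
- Replacing $\sum_t\iota_t(Z_{t+1})$ by its mean $n\mathrm I$ costs $C\sqrt{n\log n}$, by (P2), (P3) and (14).

Put $\Gamma=\sum_t\phi_t(Z_{t+1})$. Since $C\sqrt{R_n}\log n\le R_n/2+C'\log^2n$, we obtain
$$\mathsf E|n(\hat I_j-\mathrm I)-\Gamma|\le R_n/2+C\sqrt{n\log n}.$$
Here $\mathsf E\Gamma=R_n$. Also $\mathsf Ee^{-\Gamma}=1$, so $\mathsf E|\Gamma|\le R_n+2$. Both claims follow from Theorem 1. ∎

If $\mathbf Y$ is Markov of order at most $D$, then $L$ is bounded, and (ii) gives $O(\sqrt{(\log n)/n})$ for all four estimators. For positive pairs, this sharpens both rates in [4] and supplies rates for $\hat I_3$ and $\hat I_4$.

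## IV. The Exponent for Binary Pairs and Examples

Let $\mathcal X=\mathcal Y=\{0,1\}$ and $D_0=1$. Define the $2\times2$ matrices
$$M_{yy'}(x,x')=\mathsf P\big(Z_1=(x',y')\mid Z_0=(x,y)\big).$$
For $s=s_1\cdots s_j$, put $M_s=M_{s_1s_2}\cdots M_{s_{j-1}s_j}$. Call the pair *nondegenerate* if, for all $y$ and $y'$,

1. $\det M_{yy'}\ne0$;
2. $\mathsf P(Y_1=1|X_0=x,Y_0=y)$ depends on $x$;
3. $\mathsf P(X_0=1|Y_0=y,Y_{-1}=a)$ depends on $a$.

Each condition says that a rational function of the transition probabilities is nonzero. The examples below satisfy all three, so almost every transition matrix does.

**Theorem 3** *For a nondegenerate binary positive Markov pair of order one, $L(\eta)\asymp\eta^{-\gamma}$ for $\eta\le1$, and $\gamma$ is the unique zero of*
$$\mathcal P(q)=\lim_{j\to\infty}\frac1j\log\sum_{|s|=j}\left(\frac{(\det M_s)^2}{\pi(s)^3}\right)^q.$$
*Hence, for $D\ge K\log n$, $R_n\asymp n^\gamma(\log n)^{1-\gamma}$. If also $\gamma>1/2$, each of the four estimators has $L_1$ error of exact order $((\log n)/n)^{1-\gamma}$.*

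*Proof:* Let $s=s_1\cdots s_j$ and $u\in s$. Let the row vector $\mu$ be the conditional law of $X$ at the time of $s_1$, given the outputs up to that time. With the column vector $z=M_{s_j1}\mathbf 1$, we have $g(u)(1)=\mu M_sz/\mu M_s\mathbf 1$. For two pasts in $s$,
$$g(u)(1)-g(u')(1)=\frac{\det\binom{\mu}{\mu'}\,\det M_s\,\det(z,\mathbf 1)}{(\mu M_s\mathbf 1)(\mu'M_s\mathbf 1)}.$$
Conditions 2 and 3, together with (P1), give
$$w(s)\asymp\frac{(\det M_s)^2}{\pi(s)^3}.$$
By condition 1, it follows that $w(vs)\asymp w(v)w(s)$ and $w(as)\ge cw(s)$.

For small $\eta$, the binary tree with internal nodes $\{w>\eta\}$ has exactly $L(\eta)$ leaves, each of weight above $c\eta$. Concatenating a leaf for $\eta'$ with a leaf for $\eta$ gives distinct words, because no leaf of a tree is a suffix of another. Thus $L(c_1\eta\eta')\ge L(\eta)L(\eta')$ for some $c_1\in(0,1)$. Iterating and using the definition of $\gamma$ gives $L(\eta)\le(c_1\eta)^{-\gamma}$. Lemma 1 supplies the reverse bound.

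The limit $\mathcal P$ exists because $w(vs)\asymp w(v)w(s)$. It is finite and convex, with $\mathcal P(0)=\log2$. It decreases strictly to $-\infty$ because $w(s)\le C(1-\kappa)^{|s|}$. Its zero is therefore the threshold in $q>0$ for convergence of
$$\sum_sw(s)^q=\int_0^\infty q\eta^{q-1}(L(\eta)-1)\,d\eta.$$
That threshold is $\gamma$. The remaining claims follow from Theorems 1 and 2. ∎

### A. A Markov source through a binary symmetric channel

Let $\mathbf X$ be a symmetric binary Markov chain with flip probability $p$. Let $\mathbf Y$ be its output through a binary symmetric channel with crossover probability $\epsilon$, where $p,\epsilon\in(0,1/2)$. Then
$$|\det M_{yy'}|=d:=(1-2p)\epsilon(1-\epsilon).$$
Condition 2 holds because $(1-2p)(1-2\epsilon)\ne0$. Condition 3 holds because $Y_{-1}$ is correlated with $X_0$, and observing $Y_0$ multiplies the odds of $X_0$ by a factor that does not depend on $Y_{-1}$.

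Write $\mathrm H_\alpha(\mathbf Y)=\lim_j\frac1{j(1-\alpha)}\log\sum_{|s|=j}\pi(s)^\alpha$ for the Rényi entropy rate. The equation $\mathcal P(\gamma)=0$ becomes
$$(1+3\gamma)\,\mathrm H_{-3\gamma}(\mathbf Y)=2\gamma\log(1/d).$$
Jensen's inequality gives $\mathrm H_{-3\gamma}(\mathbf Y)\ge\log2$, so
$$\gamma\ge\frac{\log2}{\log2+2\log\frac1{4d}}.\tag{21}$$
Thus $\gamma>1/2$ whenever $4d>1/\sqrt2$.

The parameters in [2, Section IV-A] are $p=0.1$ and $\epsilon=0.4$. They give $4d=0.768$ and $\gamma>0.567$. For all four estimators, every depth $D\ge1$ and all large $n$,
$$\mathsf E\hat I_j-\mathrm I(\mathbf X\to\mathbf Y)\ge c\,n^{-0.433}.$$
This is an asymptotic statement, and we make no claim about the sample size at which the bias becomes visible. The simulation in [2] concerns the reverse rate $\mathrm I(\mathbf Y\to\mathbf X)$. There the receiving process is Markov, and Theorem 2(ii) gives error $O(\sqrt{(\log n)/n})$. The two directions of the same pair thus converge with different exponents.

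### B. Arbitrarily small powers under feedback

Slow convergence does not require slow mixing. Let $V_i\sim\mathrm{Bern}(\epsilon)$ and $W_i\sim\mathrm{Bern}(p)$ be mutually independent, with $p,\epsilon\in(0,1/2)$, and put
$$X_i=V_{i-1}\oplus W_i,\qquad Y_i=X_i\oplus V_i.$$
The input is a noisy copy of the previous channel error. The pair is 1-dependent: $Z_{-\infty}^0$ and $Z_2^\infty$ are independent. Since $V_{i-1}=X_{i-1}\oplus Y_{i-1}$, it is also a positive Markov pair of order one.

Again $|\det M_{yy'}|=d$, and condition 2 holds as before. So does condition 3, because
$$\mathrm{Cov}\big((-1)^{X_0},(-1)^{Y_{-1}}\big)=4\epsilon(1-\epsilon)(1-2\epsilon)(1-2p)^2>0.$$
Hence (21) applies. Letting $p\to0$ and $\epsilon\to1/2$ gives the following.

**Corollary 2** *For every $\alpha>0$ there is a 1-dependent binary positive Markov pair of order one on which all four estimators have bias at least $n^{-\alpha}$, for all large $n$ and every depth $D\ge1$.*

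### C. Comparison with the attainable rate

These lower bounds concern the CTW estimators, and the estimation problem itself is easier. Han and Marcus [21] proved that the entropy rate of a function of a finite Markov chain is analytic in the transition matrix, on the set of strictly positive matrices. For first-order positive pairs, $\mathrm I$ is therefore a bounded, locally Lipschitz function of that matrix. Evaluating it at the add-one estimate of the matrix gives $L_1$ error $O(n^{-1/2})$ for each such pair. When such a pair has $\gamma>1/2$, the four CTW estimators lose a factor of at least $n^{\gamma-1/2}$ against this rate, whatever depth $D\ge1$ is used.
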